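# Monotonicity and Persistence under Expressible Preference: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In a preferential logic, a formula respects monotonicity if adding it to a premise never destroys a conclusion. Engelfriet (1998) showed that, when the logic has the classical connectives and can express its own preference order, these are exactly the formulae whose truth passes to more preferred models. We give a simpler proof under the same hypotheses. The original argument uses expressibility twice and finds the least models of two premises. Ours uses it once and finds one least model. The same argument applies to first-order predicate circumscription, for which Engelfriet left the equivalence open. There we prove it for sentences that leave unused two further predicate symbols of the same arity as the circumscribed one, and we show by an example that it can fail otherwise.

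## 1. Introduction

A preferential logic (Shoham, 1988) draws its conclusions from the most preferred models of a premise. Strengthening the premise may eliminate those models and bring others into view, so conclusions can be lost. One way to limit the loss is to relate the new information to the premise, as the rule of Cautious Monotonicity does (Kraus, Lehmann, & Magidor, 1990). Another is to ask which formulae are harmless for every premise. We first fix the setting for this question.

**Definition 1 (Preferential logic)** *A preferential logic is a tuple $(\mathcal{L}, Mod, \models, \preceq)$, where $\models$ is a satisfaction relation between the models in $Mod$ and the formulae in $\mathcal{L}$, and $\preceq$ partially orders $Mod$. If $n \preceq m$, we say that $n$ lies* below *$m$ and $m$ lies* above *$n$, and we add* strictly *if $n \neq m$. A model of $\alpha$ is* minimal *if no model of $\alpha$ lies strictly below it. We write $\alpha \models_{\preceq} \beta$ if every minimal model of $\alpha$ satisfies $\beta$.*

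A model of $\alpha$ is *least* if it lies below all models of $\alpha$. By antisymmetry, a least model is minimal.

**Definition 2 (Persistence)** *A formula $\varphi$ is* downward persistent *if $m \models \varphi$ and $n \preceq m$ always imply $n \models \varphi$.*

Engelfriet (1996) connected downward persistence with monotonicity for minimal temporal epistemic logic. The general result is due to Engelfriet (1998, Proposition 14 and Theorem 22): given the classical connectives and a condition called expressibility of preference, the harmless formulae are exactly the downward persistent ones. His proof is the only earlier one we know. It is already short, and ours is a simplification of it. We delete one of the two conjuncts of his counterexample premise, after which a single observation does the work of both halves of his argument.

Section 2 describes some example logics. Section 3 contains the proof of the theorem, which does not depend on the examples, and compares it with the original. In Section 4 we apply the same argument under weaker assumptions on expressibility. Section 5 concludes.

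## 2. Some Example Logics

### 2.1 Interval Logics

Two small logics will supply counterexamples. In both, the models are the real numbers in $[0,1]$ with their usual order, and the formulae are Boolean combinations of atoms. The logic $I_0$ has a single atom $p$, true exactly on $(0,1]$. The logic $I_1$ also has, for each $r \in [0,1]$, an atom $q_r$, true exactly on $[r,1]$.

### 2.2 Predicate Circumscription

We use the version of circumscription (McCarthy, 1980) considered by Engelfriet (1998).

**Definition 3 (Predicate circumscription)** *Fix a finite relational signature with equality, and a predicate symbol $P$ in it. The formulae are the first-order sentences of this signature, and the models are its structures. We put $N \preceq M$ if $P^N \subseteq P^M$ and the two structures agree on the domain and on all other symbols.*

## 3. Respecting Monotonicity

The following assumption and two definitions are those of Engelfriet (1998).

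**Assumption 1** *Throughout, the language is closed under $\wedge$, $\rightarrow$ and $\neg$, and these connectives have their classical meaning in every model.*

**Definition 4 (Respecting monotonicity)** *A formula $\varphi$* respects monotonicity *if, for all formulae $\alpha$ and $\beta$, $\alpha \models_{\preceq} \beta$ implies $\alpha \wedge \varphi \models_{\preceq} \beta$.*

**Definition 5 (Expressibility of preference)** *A preferential logic satisfies* expressibility of preference *if for each model $m$ there is a formula $\varphi^m$ that is true exactly in the models above $m$.*

One direction of the equivalence needs no expressibility. We include the standard argument for completeness.

**Proposition 6** *Every downward persistent formula respects monotonicity.*

**Proof:** Let $\varphi$ be downward persistent and let $m$ be a minimal model of $\alpha \wedge \varphi$. A model of $\alpha$ below $m$ also satisfies $\varphi$, so it equals $m$. Thus $m$ is a minimal model of $\alpha$, and satisfies every $\beta$ with $\alpha \models_{\preceq} \beta$. □

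The main theorem is the converse.

**Theorem 7 (Engelfriet, 1998)** *Under expressibility of preference, every formula that respects monotonicity is downward persistent.*

**Proof:** Suppose $n \preceq m$, $m \models \varphi$ and $n \not\models \varphi$. Put

$$\alpha = \varphi \rightarrow \varphi^m.$$

Then $\alpha \wedge \varphi$ is equivalent to $\varphi^m \wedge \varphi$, so $m$ is its least model, and $\alpha \wedge \varphi \not\models_{\preceq} \neg\varphi$. But $n$ satisfies $\alpha$ and lies strictly below $m$, hence strictly below every model of $\alpha \wedge \varphi$. So no minimal model of $\alpha$ satisfies $\varphi$, that is, $\alpha \models_{\preceq} \neg\varphi$. Therefore $\varphi$ does not respect monotonicity. □

Let us compare this with the original proof. That proof takes the premise $\varphi^n \wedge (\varphi \rightarrow \varphi^m)$ and the conclusion $\neg\varphi$, so both our implication and our conclusion come from there. It first shows that $n$ is the least model of the premise, and then that $m$ is the least model once $\varphi$ is added.

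The first of these steps is gone, together with the formula $\varphi^n$ that served it. Our premise may have one minimal model, many, or none, and $n$ need not be among them. We never have to find them, because $n$ is needed only to disqualify the models of $\varphi$.

The entailment in our proof can be written as $\neg\varphi \vee \varphi^m \models_{\preceq} \neg\varphi$. In this form it is an instance of the device by which Kraus et al. (1990) compare two formulae: test whether their disjunction preferentially entails the first.

Our premise has a single connective. Among Boolean combinations of $\varphi$ and the formulae $\varphi^k$, nothing shorter works in general.

**Proposition 8** *There are a logic satisfying expressibility of preference and a formula $\varphi$, not downward persistent, with the following property. If $\alpha$ is one of $\varphi$, $\neg\varphi$, $\varphi^k$, $\neg\varphi^k$ (for any model $k$), then $\alpha \models_{\preceq} \beta$ implies $\alpha \wedge \varphi \models_{\preceq} \beta$ for all $\beta$.*

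**Proof:** Take $I_1$, with $\varphi^r = q_r$ and $\varphi = p$. Since $p$ holds at $1$ and fails at $0$, it is not downward persistent. If $\alpha$ is $p$, or $q_r$ with $r > 0$, then $\alpha$ and $\alpha \wedge p$ have the same models. In the remaining cases the set of models of $\alpha \wedge p$ is $\emptyset$, $(0,1]$ or $(0,r)$. None of these has a minimal element, so $\alpha \wedge p$ preferentially entails every formula. □

## 4. Weakening Expressibility

The results of this section are by-products, and are not needed for Theorem 7. Its proof used only two properties of $\varphi^m$, which we now isolate.

**Proposition 9** *Let $\varphi$ and $\theta$ be formulae of a preferential logic such that*

1. *$\theta \wedge \varphi$ has a minimal model;*
2. *every model of $\theta \wedge \varphi$ lies above a model of $\neg\varphi$.*

*Then $\varphi$ does not respect monotonicity.*

**Proof:** Put $\alpha = \varphi \rightarrow \theta$, so that $\alpha \wedge \varphi$ is equivalent to $\theta \wedge \varphi$. Condition 1 gives $\alpha \wedge \varphi \not\models_{\preceq} \neg\varphi$. Models of $\neg\varphi$ satisfy $\alpha$, so by condition 2 every model of $\alpha \wedge \varphi$ lies strictly above a model of $\alpha$. Hence $\alpha \models_{\preceq} \neg\varphi$. □

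### 4.1 Equivalent Models

Write $m \equiv k$ if $m$ and $k$ satisfy the same formulae. In a remark before his Theorem 22, Engelfriet (1998) proposes, without proof, to replace expressibility of preference by two conditions:

- **(E1)** If $n \preceq m$ and $m \equiv k$, then some $l \equiv n$ lies below $k$.
- **(E2)** For each $m$ there is a formula $\varphi^m$ true exactly in the models that lie above some $k \equiv m$.

These conditions alone do not suffice. In $I_0$ the equivalence classes are $\{0\}$ and $(0,1]$. Condition (E1) holds with $l = 0$ if $n = 0$, and $l = k$ otherwise. Condition (E2) holds with $\varphi^0 = p \rightarrow p$, and $\varphi^r = p$ for $r > 0$. The set of models of any $\alpha \wedge p$ is $\emptyset$ or $(0,1]$, so it has no minimal element. Thus $p$ respects monotonicity without being downward persistent.

One more hypothesis makes the remark correct. It holds whenever the order is well-founded, so Engelfriet's application to circumscription over finite structures is unaffected.

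**Corollary 10** *Suppose (E1) and (E2) hold, and every $\equiv$-class has a minimal member. Then a formula respects monotonicity if and only if it is downward persistent.*

**Proof:** One direction is Proposition 6. For the other, suppose $n \preceq m$, $m \models \varphi$ and $n \not\models \varphi$. We check the conditions of Proposition 9 for $\theta = \varphi^m$.

Let $m_0$ be minimal in the class of $m$. It satisfies $\theta \wedge \varphi$. If $j \preceq m_0$ and $j \models \theta$, then $k \preceq j \preceq m_0$ for some $k \equiv m$, which forces $k = j = m_0$. This gives condition 1. Every model of $\theta$ lies above some $k \equiv m$, and so by (E1) above some $l \equiv n$. Since $l \models \neg\varphi$, condition 2 holds. □

### 4.2 Predicate Circumscription

Engelfriet (1998, before Proposition 24) asks whether only downward persistent sentences respect monotonicity in predicate circumscription over arbitrary structures. The obstacle he notes is that a sentence cannot describe an infinite structure. Proposition 9 requires no such description, and two spare predicate symbols are enough to meet its conditions.

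**Proposition 11** *In predicate circumscription of $P$, let $\varphi$ be a sentence. Suppose the signature contains two further predicate symbols $Q$ and $R$, of the same arity as $P$, that do not occur in $\varphi$. Then $\varphi$ respects monotonicity if and only if it is downward persistent.*

**Proof:** One direction is Proposition 6. For the other, suppose $N \preceq M$, $M \models \varphi$ and $N \not\models \varphi$. Let $\varphi_R$ be $\varphi$ with $P$ replaced by $R$. We use the familiar device of tying the minimized predicate to a fixed one:

$$\theta = \forall \bar{x}\,(P\bar{x} \leftrightarrow Q\bar{x}) \;\wedge\; \forall \bar{x}\,(R\bar{x} \rightarrow P\bar{x}) \;\wedge\; \neg\varphi_R.$$

In $M$, reinterpret $Q$ as $P^M$ and $R$ as $P^N$. The result satisfies $\theta \wedge \varphi$. It is a minimal model, since shrinking $P$ while $Q$ stays fixed falsifies the first conjunct. Moreover, in any model of $\theta$, shrinking $P$ to the extension of $R$ produces a model of $\neg\varphi$ below it. So Proposition 9 applies. □

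Without a hypothesis on the signature, the answer is negative. Our example adapts the dense order that Engelfriet (1998, Proposition 24) uses for domain circumscription and credits to Heinrich Herre.

We need two classical facts (see Chang & Keisler, 1990). By the downward Löwenheim–Skolem theorem, every infinite structure for a finite signature satisfies the same sentences as some countable one. By Cantor's theorem, any two non-empty countable dense linear orders without endpoints are isomorphic.

**Proposition 12** *In predicate circumscription of a unary $P$ over the signature $\{P, <, =\}$, some sentence respects monotonicity and is not downward persistent.*

**Proof:** Let $\varphi$ say that $<$ is a dense linear order without endpoints and that $\exists c\,\forall x\,(Px \leftrightarrow c < x)$. It holds in $(\mathbf{Q}, <, \mathbf{Q}_{>0})$ and fails when $P$ is made empty, so it is not downward persistent. It has no minimal model, because moving $c$ to the right strictly shrinks $P$.

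Cantor's theorem, applied on each side of $c$, shows that every countable model of $\varphi$ is isomorphic to $(\mathbf{Q}, <, \mathbf{Q}_{>0})$. All models of $\varphi$ are infinite, so by Löwenheim–Skolem they all satisfy the same sentences. Hence, for every $\alpha$, the sentence $\alpha \wedge \varphi$ is unsatisfiable or equivalent to $\varphi$. In both cases it has no minimal model, and so it preferentially entails every sentence. □

## 5. Conclusions and Further Research

With the classical connectives and expressibility of preference, the single premise $\varphi \rightarrow \varphi^m$ turns any failure of downward persistence into a failure of monotonicity. The proof never has to describe the preferred model $n$ or to determine the minimal models of that premise. Its short list of requirements can also be met in predicate circumscription when two spare predicate symbols of the arity of $P$ are available.

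Proposition 12 shows that some hypothesis of this kind is needed. We do not know whether one spare symbol of that arity always suffices.
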